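# MIN-MAX OPTIMAL PREDICTION WHEN THE SIDE INFORMATION IS CHOSEN TO HELP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kozat and Singer showed that predicting a sequence bounded by $A$, with worst-case $K$-valued side information, costs a regret of $A^2\ln n$ for each parameter of the competing class. We ask what happens when the side information is chosen by a helper who knows the whole sequence, while the competitor also receives its own best side information. For every $K\ge2$, the cost per parameter falls to $(\Delta^2/2)\ln\ln n$, where $\Delta=2A/(K-1)$. Our upper and lower bounds agree to within $O(\ln\ln\ln n)$. They cover state-constant predictors, fixed-order linear predictors with an intercept, and vector data in a convex body, where $\Delta$ becomes the packing distance of $K$ points.

## 1. INTRODUCTION

Let $x^n$ be a real sequence with $|x[t]|\le A$, and let $s^n$ be a sequence of states in $\{1,\dots,K\}$. A sequential algorithm $a$ computes $x_a[t]$ from $x^{t-1}$ and $s^t$, and suffers the loss $l(x^n,x_a^n|s^n)=\sum_t(x[t]-x_a[t])^2$. Kozat and Singer [1] allow $s^n$ to depend on all of $x^n$, and they study the worst such dependence. We study the best one: a helper reads $x^n$ and supplies the states that serve the algorithm best.

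The first competing class consists of the state-constant predictors, which output $c_i$ in state $i$. We give this class the same help, so that its loss is the $K$-means cost of the data,

$$L^*(x^n)=\min_{s^n}\min_{c}\sum_{t=1}^n(x[t]-c_{s[t]})^2=\min_c\sum_{t=1}^n\min_i(x[t]-c_i)^2 .$$

The quantity to be determined is

$$R_n=\inf_a\sup_{x^n}\Big\{\min_{s^n}l(x^n,x_a^n|s^n)-L^*(x^n)\Big\}.\tag{1}$$

For $K=1$ there is no help, and $R_n\sim A^2\ln n$ [2]. For larger $K$, Theorem 3 of [1] gives $R_n\le KA^2\ln n+O(1)$. It is not obvious that the helper can improve this order. Naming the nearest constant can use up the whole state alphabet, and pausing to transmit the constants also costs order $\ln n$. We show that for every $K\geq 2$,

$$R_n=\frac{K\Delta^2}{2}\ln\ln n+O(\ln\ln\ln n),\qquad \Delta=\frac{2A}{K-1}.$$

The leading constant decreases with $K$, whereas the one in [1] increases.

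The constant has a simple interpretation. One deliberately wrong state costs about $\Delta^2$, and its position among $t$ steps carries $\ln t$ nats. One nat spent describing future residuals of variance $v$ saves about $2v$. So when the residual variance exceeds $\Delta^2/(2\ln t)$, the algorithm can beat the competitor outright. Below that level, running averages cost about $v/t$ per parameter at time $t$, and these costs sum to $(\Delta^2/2)\ln\ln n$.

We then treat state-dependent linear predictors of order $m$ with an intercept, a class that contains both classes of [1]. The same formula holds, with the parameter count $K(m+1)$ in place of the factor $K$. Without the intercept we prove only the corresponding upper bound. The last section treats vector data.

State-dependent comparison classes were used for portfolio selection by Cover and Ordentlich [3]. If the algorithm ignores past states, (1) becomes online $K$-means, for which a randomized algorithm has regret $\tilde O(\sqrt n)$ [4]. Zero-delay quantization has the same benchmark and polynomial regret bounds [5, 6], but there the encoder cannot look ahead and the decoder does not see past data. Our information pattern is that of source coding with feedforward [7, 8], with the message released one symbol at a time. Those papers concern rates and error exponents for random sources. Coded side information under logarithmic loss is studied in [9]. We know of no earlier bound on (1) of smaller order than that of [1].

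Several ingredients are borrowed. Signalling through deliberate errors appears in Gossner, Hernández and Neyman [10], and pulse positions as a cheap carrier of information appear in Verdú [11]. Lemma 3 is a standard random covering bound in the manner of [12]. The lower bound combines a source that follows its own running mean, in the spirit of [2, 13], with the potential function of exponential weighting [14].

Throughout, $K\ge2$, $n$ is large, and the algorithm knows $n$ and $A$. Implied constants depend only on the fixed parameters of the problem. We make no claim of computational efficiency. In the proofs we rescale to $A=1$.

## 2. STATE CONSTANT PREDICTORS WITH A HELPER

We begin with the upper bound.

**Theorem 1:** *There is a sequential algorithm such that every sequence with $|x[t]|\le A$ satisfies*

$$\min_{s^n}l(x^n,x_a^n|s^n)\le L^*(x^n)+\frac{K\Delta^2}{2}\ln\ln n+O(\ln\ln\ln n).$$

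The proof uses three lemmas. By *candidates* we mean $K$ numbers $p_1[t],\dots,p_K[t]\in[-1,1]$ that the algorithm can compute before it sees $s[t]$. The helper can always *spell out* $b$ bits in $b$ steps, at cost $O(b)$, while the algorithm outputs a fixed value. The first two lemmas provide a cheaper channel.

**Lemma 1:** *For any $p_1,\dots,p_K\in[-1,1]$ there is an index $i^*$ such that*

$$\min_{i\ne i^*}(x-p_i)^2\le(x-p_{i^*})^2+\Delta^2\quad\text{for all }x\in[-1,1].$$

**Proof:** Otherwise each $i$ has a point $y_i\in[-1,1]$ with $(y_i-p_j)^2-(y_i-p_i)^2>\Delta^2$ for all $j\ne i$. Adding the inequalities for $(i,j)$ and $(j,i)$ gives $(y_i-y_j)(p_i-p_j)>\Delta^2$. Since $((a+b)/2)^2\ge ab$, the $K$ midpoints $(y_i+p_i)/2$ are pairwise more than $\Delta$ apart. This is impossible in $[-1,1]$. ∎

**Lemma 2:** *Let $B,P$ be positive integers with $\kappa=\ln\big(P/(4KB^2)\big)\ge1$. Suppose that, during $P$ consecutive steps, the candidates depend only on $x^{t-1}$ and on information received before these steps. Then the helper can deliver any $B$-bit message during these steps, with total loss at most*

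$$\sum_t\min_i(x[t]-p_i[t])^2+\frac{\Delta^2}{\kappa}B\ln2+O(\ln P).$$

**Proof:** Let $i[t]$ be the least index of a candidate nearest to $x[t]$, and let $i^*[t]$ be the least index given by Lemma 1. The algorithm knows $i^*[t]$ before predicting and $i[t]$ afterwards. Call $t$ *marked* if $i[t]=i^*[t]$.

In the second half of the interval, place $M=\lfloor P/(2KB)\rfloor\ge Be^\kappa$ disjoint blocks of length $KB$. At the start, the helper spells out which of the following cases holds and, in the first case, the block and the index $i$. This takes $\lceil\log_2P\rceil\le P/2$ steps. Afterwards, except as described below, the helper sends $i[t]$ and the algorithm outputs $p_{s[t]}[t]$.

*Some block has no marked time.* In that block, some index $i$ equals $i[t]$ at least $B$ times. Throughout the block the algorithm outputs $p_i[t]$ on receiving either $i$ or $i^*[t]$. Whenever $i[t]=i$, these two symbols differ, so the choice between them carries one bit. No loss is added.

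*Every block has a marked time.* Put $q=\lceil B\ln2/\kappa\rceil\le B$. The helper chooses $q$ blocks. At the first marked time of each, it sends the best index other than $i^*[t]$. This costs at most $q\Delta^2$. The algorithm identifies the chosen blocks by comparing $s[t]$ with $i[t]$, and the number of choices is $\binom Mq\ge(M/B)^q\ge2^B$. ∎

The third lemma converts information into a reduction of loss.

**Lemma 3:** *For large $\ell$ and $1\le g\le\sqrt\ell$, there is a set of at most $\ell^3e^{g/2}$ unit vectors in $\mathbb R^\ell$ with the following property. Whenever $v>0$ and $\|\rho\|^2\ge v\ell$, some $u$ in the set satisfies*

$$\|\rho-\sqrt{gv}\,u\|^2\le\|\rho\|^2-gv .$$

**Proof:** Put $\beta=\sqrt{g/\ell}$. On expanding the square, it suffices to obtain $\langle\rho,u\rangle\ge\beta\|\rho\|$.

The inner product of a uniform random unit vector with a fixed unit vector has density $C(1-y^2)^{(\ell-3)/2}$ on $[-1,1]$, where $C\ge1/2$. It therefore exceeds $\beta+1/\ell$ with probability at least

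$$\frac1{2\ell}\big(1-(\beta+2/\ell)^2\big)^{\ell/2}\ge\frac1{2\ell}\Big(1-\frac{g+8}{\ell}\Big)^{\ell/2}\ge\frac{C'}{\ell}e^{-g/2}.$$

Here $C'>0$ is an absolute constant, because $g^2\le\ell$.

Draw $\lfloor\ell^3e^{g/2}\rfloor$ independent unit vectors, and fix a $(1/\ell)$-net of the sphere with at most $(3\ell)^\ell$ points. The probability that some net point has no inner product above $\beta+1/\ell$ is at most $(3\ell)^\ell e^{-C'\ell^2/2}<1$. Any draw outside this event works. ∎

We also use the standard least-squares update (see, e.g., [15]). Let a quadratic function of $w$ have quadratic part $w^TG_-w$, with $G_-\succ0$, and minimizer $\hat w$. Add the term $(x-w^Tz)^2$, and put $G=G_-+zz^T$, $e=x-\hat w^Tz$ and $h=z^TG^{-1}z$. Then

$$\text{the minimum grows by }(1-h)e^2,\qquad \hat w\text{ moves by }G^{-1}ze,\qquad\frac{\det G_-}{\det G}=1-h.\tag{2}$$

In this section $w$ is a scalar and $z=1$.

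**Proof of Theorem 1:** Write $D=K$ for the number of parameters, and put

$$\lambda=\ln n,\qquad N=2\lceil\lambda^9\rceil,\qquad g=\lambda^4 .$$

The helper rounds an optimal parameter vector down to $\lceil\log_2n\rceil$ binary places. Call the result $c$. Its loss is $L\le L^*+O(1)$. Let $j[t]$ be the least index minimizing $|x[t]-c_i|$. Anyone who knows $c$ can compute $j[t]$ after seeing $x[t]$.

We define a start-up procedure and a tracking rule, and then divide the sequences into two cases.

*Start-up.* The helper spells out the integer part and first binary digit of each parameter. In stage $\nu=0,1,\dots$, the algorithm knows $2^\nu$ digits of each parameter. It uses these approximations as candidates and outputs $p_{s[t]}[t]$.

The stage consists of $D$ runs of $2^{2^\nu}$ steps. In each run, the helper sends the least index of a nearest candidate at every step but one. The algorithm sees the position of the exception, which encodes the next $2^\nu$ digits of one parameter. A stage has $D$ exceptions and a rounding cost of $O(2^{-2^\nu})$ per step. It therefore costs $O(1)$ more than $c$ does on the same steps.

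The procedure is cut off at time $N$. The stage then in progress satisfies $2^{2^{\nu-1}}\le N=O(2^{2^\nu})$. Hence the total excess loss is $O(\ln\ln N)=O(\ln\ln\ln n)$. The algorithm ends with a vector $\hat c$, determined by $c$ and $n$, such that $\|\hat c-c\|=O(1/N)$.

*Tracking.* For $t>N$, let $p_i[t]$ minimize over $w$ the function

$$N(w-\hat c_i)^2+\sum_{N<\tau<t,\ j[\tau]=i}(x[\tau]-w)^2 .$$

Put $\rho_t=x[t]-p_{j[t]}[t]$. Let $h_t$ be the number $h$ in (2) for the update at time $t$, rounded up to a multiple of $1/n$. Evaluating the final quadratics at $c$ and using (2) gives

$$\sum_{t>N}(1-h_t)\rho_t^2\le\sum_{t>N}(x[t]-c_{j[t]})^2+O(1).\tag{3}$$

Before rounding, the $b$th update of any state has $h=1/(N+b)$. Thus

$$\rho_t^2\le4,\qquad h_t=O(1/N),\qquad\sum_{N<\tau\le t}h_\tau\le D\ln(t/N)+1.\tag{4}$$

*The two cases.* For each $k\ge0$ with $2^kN<n$, define

$$I_k=\{t\le n:2^kN<t\le2^{k+1}N\},\qquad\pi_k=\frac{\Delta^2}{(k+2)\ln2},\qquad v_k=\Big(1+\frac1\lambda\Big)\frac{\pi_k}2 .$$

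For $y\in\{0,1/n,\dots,1\}$, let $S_{k,y}=\{t\in I_k:h_t>y\}$. Call $x^n$ *noisy* if some $S=S_{k,y}$ satisfies

$$|S|\ge\lambda^8\quad\text{and}\quad\sum_{t\in S}\rho_t^2\ge v_k|S|,\tag{5}$$

and *quiet* otherwise. The helper announces the case with its first symbol.

*Quiet sequences.* The parties run the start-up until time $N$. After that, the helper sends $j[t]$ and the algorithm outputs $p_{j[t]}[t]$. By (3), the regret is at most $\sum_{t>N}h_t\rho_t^2+O(\ln\ln\ln n)$. Since (5) always fails,

$$\sum_{t\in I_k}h_t\rho_t^2=\frac1n\sum_y\sum_{t\in S_{k,y}}\rho_t^2\le v_k\sum_{t\in I_k}h_t+4\lambda^8\max_th_t .$$

There are $O(\lambda)$ values of $k$, so the last terms total $O(1)$. The $v_k$ decrease, and the sum of $h_t$ over $I_0\cup\dots\cup I_k$ is at most $(k+1)D\ln2+1$. Summation by parts gives

$$\sum_{t>N}h_t\rho_t^2\le D\ln2\sum_kv_k+O(1)\le\frac{D\Delta^2}2\ln\ln n+O(1),$$

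as required.

*Noisy sequences.* Fix $S=S_{k,y}$ satisfying (5). The helper skips the start-up and spells out $c$, $k$, $y$ and $\ell=|S|$, in $O(\lambda)<N/2$ steps. From then on the algorithm can compute $\hat c$, all past labels $j[\tau]$, and hence all the tracking candidates, whatever symbols it receives. For $t\le N$, set $p_i[t]=c_i$. By (3) and (4),

$$\sum_{t=1}^n(x[t]-p_{j[t]}[t])^2\le L+O(\lambda).$$

We measure costs and savings against this sum.

Apply Lemma 3 to the vector $(\rho_t)_{t\in S}$, with $v=v_k$. The resulting $u$ can be named with $B=\lceil(g/2+3\lambda)/\ln2\rceil\le\lambda^4$ bits. The helper delivers them by Lemma 2, in the $P=2^{k-1}N$ steps just before $I_k$. Here

$$\kappa\ge\ln\frac{2^k\lambda}{4K}\ge(k+2)\ln2,$$

so the delivery costs at most $\pi_kg/2+O(\lambda)$.

At all remaining times the helper sends $j[t]$, and the algorithm outputs $p_{j[t]}[t]$ with the following correction. Within $I_k$ it computes $h_t$ from $j[t]$ and the past, so it knows before predicting whether $t\in S$. If so, it adds the next coordinate of $\sqrt{gv_k}\,u$. This saves at least

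$$gv_k=\pi_kg/2+\pi_k\lambda^3/2 .$$

Since $\pi_k\ge\Delta^2/\lambda$, the regret is at most $O(\lambda)-\Delta^2\lambda^2/2$, which is negative. ∎

The next theorem shows that no other way of using the state sequence improves the leading term.

**Theorem 2:** *For every sequential algorithm there is a sequence with $|x[t]|<A$ such that*

$$\min_{s^n}l(x^n,x_a^n|s^n)\ge L^*(x^n)+\frac{K\Delta^2}2\ln\ln n-O(\ln\ln\ln n).$$

The proof uses one random source for all algorithms. The bound therefore also holds in expectation when the algorithm and the helper share random bits.

**Proof of Theorem 2:** Put $\epsilon=1/\ln\ln n$ and $\Gamma=\Delta-10\epsilon$, and define

$$\mu_i=(1-3\epsilon)\big(-1+(i-1)\Delta\big),\qquad\sigma_t=\min\Big\{\epsilon^2,\ \frac{\Gamma}{3+\sqrt{2\ln t}}\Big\}.$$

Once $\ln t\ge\Delta^2/\epsilon^4$, the second term is the smaller one, and $\sigma_t^2\ge\Gamma^2/(2\ln t)-O((\ln t)^{-3/2})$. Therefore

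$$\sum_{t=2}^n\frac{\sigma_t^2}t\ge\frac{\Gamma^2}2\Big(\ln\ln n-\ln\frac{\Delta^2}{\epsilon^4}\Big)-O(1)\ge\frac{\Delta^2}2\ln\ln n-O(\ln\ln\ln n).\tag{6}$$

*The source.* Let the labels $J_t\in\{1,\dots,K\}$ and signs $b_t\in\{-1,1\}$ be independent and uniform. Let $p_i[t]$ be the average of $\mu_i$ and the earlier samples with label $i$. Set

$$x[t]=p_{J_t}[t]+\xi_tb_t,\qquad\xi_t=\begin{cases}\sigma_t&\text{if }|p_i[t]-\mu_i|\le\epsilon\text{ for all }i,\\0&\text{otherwise.}\end{cases}$$

An average moves by at most $\epsilon^2$ per step, and all averages freeze once $\xi_t=0$. Hence $|p_i[t]-\mu_i|\le2\epsilon$ always. It follows that $|x[t]|<1$ and that the $p_i[t]$ are pairwise at least $\Gamma$ apart.

*The algorithm's loss.* We claim that

$$E\min_{s^n}l(x^n,x_a^n|s^n)\ge E\sum_t\xi_t^2-O(1).\tag{7}$$

For each state string, put $Y_t(s^t)=\sum_{\tau\le t}\big((x[\tau]-x_a[\tau])^2-\xi_\tau^2\big)$. For $T>0$, define

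$$Z_t(T)=\sum_{s^t}e^{-Y_t(s^t)/T},\qquad F_t(T)=-T\ln Z_t(T).$$

Then $F_0=0$ and $F_t(T)\le\min_{s^t}Y_t(s^t)$. Moreover, $F_t(T)$ is nonincreasing in $T$, because $e^{-F_t(T)}$ is the $\ell_{1/T}$ norm of the vector $e^{-Y_t}$.

Fix $s^t$ and condition on the labels and signs before time $t$. This determines $x_a[t]$, $\xi_t$ and all $p_i[t]$. Put

$$T_t=2\sigma_t^2,\qquad u_i=\frac{p_i[t]-x_a[t]}{\sigma_t},\qquad\phi(u)=e^{-u^2/2}\cosh u .$$

Averaging over $J_t$ and $b_t$ gives

$$E\Big[e^{-((x[t]-x_a[t])^2-\xi_t^2)/T_t}\,\Big|\,\text{past}\Big]\le\frac1K\sum_i\phi(u_i).$$

The function $\phi$ is even and strictly decreasing on $[0,\infty)$, with $\phi(0)=1$ and $\phi(u)\le e^{1/2-(|u|-1)^2/2}$. The $u_i$ are pairwise at least $\Gamma/\sigma_t$ apart. There are two possibilities.

- If some $|u_i|\le1$, then every other $|u_j|$ is at least $2+\sqrt{2\ln t}$. Each such term is at most $\eta_t=t^{-1}e^{-\sqrt{2\ln t}}$.
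- If all $|u_i|>1$, then all but one are at least $\Gamma/(2\epsilon^2)$. Hence $\sum_i\phi(u_i)\le\phi(1)+K\phi(\Gamma/(2\epsilon^2))\le1$.

In both cases $\sum_i\phi(u_i)\le1+K\eta_t$. Each $s^{t-1}$ has $K$ extensions, so

$$E[Z_t(T_t)\mid\text{past}]\le(1+K\eta_t)Z_{t-1}(T_t).$$

Set $T_0=T_1$. By Jensen's inequality and $T_t\le T_{t-1}$,

$$EF_t(T_t)\ge EF_{t-1}(T_t)-KT_t\eta_t\ge EF_{t-1}(T_{t-1})-KT_t\eta_t .$$

Since $\sum_t\eta_t<\infty$, this proves (7).

*The competitor's loss.* Give the competitor the states $J_t$ and the final averages. By (2),

$$L^*(x^n)\le\sum_t(1-h_t)\xi_t^2,\qquad h_t=\frac1{n_{J_t}[t]+2},$$

where $n_i[t]$ counts the occurrences of label $i$ before time $t$. Together with (7), this shows that the expected regret is at least

$$E\sum_th_t\xi_t^2-O(1).\tag{8}$$

By convexity, $E[h_t\mid\text{past}]\ge K/(t-1+2K)$. Each $p_i[t]-\mu_i$ is a mean-zero martingale with variance at most $\epsilon^4\sum_{b\ge2}b^{-2}\le\epsilon^4$. Chebyshev's inequality gives $\Pr(\xi_t=0)\le K\epsilon^2$. Thus (8) is at least

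$$(1-K\epsilon^2)\,K\sum_t\frac{\sigma_t^2}{t+2K}-O(1).$$

Replacing $t+2K$ by $t$ changes this by $O(1)$, and (6) completes the proof. ∎

## 3. LINEAR PREDICTORS WITH A HELPER

We now let the prediction in each state depend on the last $m$ samples. Put $d=m+1$ and $z_t=[A,x[t-1],\dots,x[t-m]]^T$, with $x[t]=0$ for $t\le0$. As in [1], the competitor pays a quadratic penalty with a fixed weight $\delta>0$:

$$L_m^*(x^n)=\min_{w_1,\dots,w_K\in\mathbb R^d}\Big\{\sum_{t=1}^n\min_i\big(x[t]-w_i^Tz_t\big)^2+\delta\sum_i\|w_i\|^2\Big\}.$$

**Theorem 3:** *There is a sequential algorithm such that every sequence with $|x[t]|\le A$ satisfies*

$$\min_{s^n}l(x^n,x_a^n|s^n)\le L^*_m(x^n)+\frac{K(m+1)\Delta^2}2\ln\ln n+O(\ln\ln\ln n).$$

*If the intercept is removed from $z_t$, the bound holds with $m$ in place of $m+1$.*

No condition on the data matrices is needed, and some states may be visited only rarely.

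**Proof of Theorem 3:** We follow the proof of Theorem 1 with $D=Kd$. Let $w^*$ be an optimal parameter vector, and put $W=1+\|w^*\|$. Comparison with the zero vector gives $W=O(\sqrt n)$.

Round $w^*$ to $\lceil\log_2n\rceil$ binary places to obtain $w$. This vector can be spelled out in $O(\lambda)$ bits, and rounding increases the loss by $O(W)$. In the start-up, the integer parts are sent with a self-delimiting code of length $O(1+\ln W)$. The penalty absorbs both costs, since $O(W)-\delta\|w^*\|^2$ is bounded above by a constant.

Let $j[t]$ be the least index minimizing $|x[t]-w_i^Tz_t|$. Clip every candidate to $[-1,1]$. Clipping is 1-Lipschitz and never increases the loss, so the start-up works as before. It yields $\hat w$ with $\|\hat w-w\|=O(1/N)$.

For tracking, let $p_i[t]$ be the clipped prediction of the minimizer over $\omega\in\mathbb R^d$ of

$$N\|\omega-\hat w_i\|^2+\sum_{N<\tau<t,\ j[\tau]=i}(x[\tau]-\omega^Tz_\tau)^2 .$$

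The clipped residual $\rho_t$ is no larger in magnitude than the error $e$ in (2). Hence (3) holds with $w_{j[t]}^Tz_t$ in place of $c_{j[t]}$.

Since $\|z_t\|^2\le d$, each update has $h\le d/N$. Let $G_i$ be the matrix of state $i$ after time $t$. Its trace is at most $dt$, so $\det G_i\le t^d$. By (2), before rounding,

$$\sum_{N<\tau\le t}h_\tau\le\sum_i\ln\frac{\det G_i}{N^d}\le D\ln(t/N).$$

This proves (4). The quiet and noisy cases used only (3), (4), and the fact that $h_t$ can be computed from $j[t]$ and the past. They apply unchanged. Nothing above requires an intercept, so the second assertion follows with $d=m$. ∎

With the intercept present, all $K(m+1)$ parameters are paid for in full.

**Theorem 4:** *For every sequential algorithm there is a sequence with $|x[t]|<A$ such that*

$$\min_{s^n}l(x^n,x_a^n|s^n)\ge L^*_m(x^n)+\frac{K(m+1)\Delta^2}2\ln\ln n-O(\ln\ln\ln n).$$

**Proof of Theorem 4:** Keep $\epsilon,\mu_i,\sigma_t,J_t,b_t$ from Theorem 2, and put $D=Kd$ and $w_i^0=[\mu_i,0,\dots,0]^T$. Let $w_i[t]$ minimize

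$$\epsilon^{-1}\|\omega-w_i^0\|^2+\sum_{\tau<t,\ J_\tau=i}(x[\tau]-\omega^Tz_\tau)^2 .$$

Set $p_i[t]=w_i[t]^Tz_t$ and $x[t]=p_{J_t}[t]+\xi_tb_t$. Here $\xi_t=\sigma_t$ if $\|w_i[t]-w_i^0\|\le\epsilon/\sqrt d$ for all $i$, and $\xi_t=0$ otherwise.

By (2) and induction on $t$, each update has norm at most $\sqrt d\,\epsilon^3\le\epsilon/\sqrt d$, and we have $|p_i[t]-\mu_i|\le2\epsilon$ and $|x[t]|<1$. The proof of (7) therefore applies. The final weights have loss at most $\sum_t(1-h_t)\xi_t^2$ and penalty $O(1)$, where $h_t\le d\epsilon$ is given by (2). So (8) again bounds the expected regret from below. To estimate it, we show that the source rarely freezes and that its data matrices grow linearly.

*Freezing.* In the notation of (2),

$$G_-^{-1}-G^{-1}=\frac{G^{-1}zz^TG^{-1}}{1-h}.$$

Taking traces and telescoping shows that the quantities $\|G^{-1}z\|^2$, over the updates of one state, sum to at most $d\epsilon$. The martingale $w_i[t]-w_i^0$ thus has mean squared norm at most $d\epsilon^5$. The weights stay fixed once $\xi_t=0$. By Chebyshev's inequality at time $n$, the event $\Omega=\{\xi_t=\sigma_t\text{ for all }t\le n\}$ has probability $1-O(\epsilon)$.

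*Growth.* For $\tau>m$, let $\zeta_\tau=[1,\mu_{J_{\tau-1}},\dots,\mu_{J_{\tau-m}}]^T$, so that $\|z_\tau-\zeta_\tau\|=O(\epsilon)$. The $\mu_i$ have mean zero and mean square at least $1/4$. For each $i$, the matrices $\mathbf 1\{J_\tau=i\}\zeta_\tau\zeta_\tau^T$ are therefore bounded and $m$-dependent, with mean at least $I/(4K)$.

Apply Chebyshev's inequality to their entries. With probability $1-O(1/t)$, their sum up to time $t$ is at least $tI/(8K)$ for every $i$. Replacing $\zeta_\tau$ by $z_\tau$ changes each sum by $O(\epsilon t)$ in norm. On this event, the matrices after time $t$ satisfy $G_i\succeq tI/(16K)$.

Put $H_t=\sum_{\tau\le t}h_\tau$. Using $h\ge-(1-h)\ln(1-h)$ and (2), on the same event we get

$$H_t\ge(1-d\epsilon)\sum_i\ln\det(\epsilon G_i)\ge(1-d\epsilon)D\ln\frac{\epsilon t}{16K}.$$

As $H_t\ge0$ always, it follows that for every $t\leq n$,

$$E[\mathbf 1_\Omega H_t]\ge(1-O(\epsilon))D\ln t-O(\ln(1/\epsilon)).$$

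Finally, sum by parts with the convention $\sigma_{n+1}=0$:

$$E\sum_th_t\xi_t^2\ge\sum_{t=1}^n(\sigma_t^2-\sigma_{t+1}^2)E[\mathbf 1_\Omega H_t]\ge(1-O(\epsilon))D\sum_{t=2}^n\frac{\sigma_t^2}t-O(1).$$

The theorem follows from (6). ∎

This source uses the intercepts to keep the $K$ predictions apart. We do not know whether the bound of Theorem 3 is tight without them.

## 4. VECTOR-VALUED SEQUENCES

Let the data lie in a compact convex set $X\subset\mathbb R^r$ with nonempty interior, and let the loss be squared Euclidean distance. Define $R_n$ by (1), with $L^*$ the $K$-means cost. The role of $\Delta$ is now played by the packing distance

$$\Delta_K(X)=\max_{a_1,\dots,a_K\in X}\ \min_{i\ne j}\|a_i-a_j\| .$$

**Theorem 5:** *For every such $X$ and every $K\ge2$,*

$$R_n=\frac{rK\,\Delta_K(X)^2}2\ln\ln n+O(\ln\ln\ln n).$$

For example, in the unit ball with $K\le r+1$, the best packing is a regular simplex and the leading constant is $rK^2/(K-1)$.

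**Proof of Theorem 5:** Write $\Delta=\Delta_K(X)$.

*Upper bound.* Project all candidates onto $X$. Projection is 1-Lipschitz and does not increase the loss. Lemma 1 holds with inner products in place of products, since the midpoints lie in $X$ by convexity. Lemma 2 follows as before.

In the proof of Theorem 1, the start-up now sends $rK$ coordinates. The bounds (3) and (4) hold with $D=K$ and with $\operatorname{diam}(X)^2$ in place of 4. Change the second condition in (5) to $\sum_{t\in S}\|\rho_t\|^2\ge rv_k|S|$. This multiplies the leading term for quiet sequences by $r$. For noisy sequences, apply Lemma 3 in dimension $\ell=r|S|$. The saving is still $gv_k$ and $B$ grows by only $O(1)$, so the regret is still negative.

*Lower bound.* Translate $X$ so that it contains a ball of radius $\theta>0$ about the origin. For an optimal packing $a_1,\dots,a_K$, put

$$\mu_i=(1-3\epsilon/\theta)a_i,\qquad\Gamma=(1-3\epsilon/\theta)\Delta-4\epsilon .$$

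By convexity, the ball of radius $3\epsilon$ about each $\mu_i$ lies in $X$. Use the source of Theorem 2 with $b_t$ uniform on $\{-1,1\}^r$, and replace the number 3 in $\sigma_t$ by $2+\sqrt r$. The samples stay in $X$, the averages stay $\Gamma$ apart, and (6) remains valid.

In $Y_t$, subtract $r\xi_\tau^2$ in place of $\xi_\tau^2$. The function $\phi$ is replaced by the product of $\phi$ over the coordinates of $u$. This product is at most 1, and at most $e^{r/2-(\|u\|-\sqrt r)^2/2}$. When $\|u\|\ge1$, it is also at most $\phi(1/\sqrt r)<1$. The two cases in the proof of (7) therefore hold with $e^{(r-1)/2}\eta_t$ in place of $\eta_t$.

The algorithm's expected loss is thus at least $rE\sum_t\xi_t^2-O(1)$, while the competitor's loss is at most $r\sum_t(1-h_t)\xi_t^2$. We still have $E[h_t\mid\text{past}]\ge K/(t-1+2K)$, and now $\Pr(\xi_t=0)\le rK\epsilon^2$. The lower bound follows from (6). ∎
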